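# Guided Reverse SDEs on Isotropic Gaussian Mixtures with Different Variances: A Sharp 1/4 Threshold for the Confidence Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance is the usual way to align a diffusion model with a class label. For certain Gaussian mixtures with a shared covariance, recent work bounds the error, meaning one minus the classification confidence, by $O(\eta^{-1}(\log\eta)^2)$ at guidance strength $\eta$. It conjectures that the guarantee extends to classes with different variances. We determine the best exponent that such an extension can have. Our setting is the continuous-time reverse SDE with exact scores, on a fixed finite mixture whose classes are isotropic Gaussians.

We first prove a gap theorem. For every such mixture, with probability $1-O(1/M)$ the error is either above a positive constant or below $M\eta^{-1/4}$. We then show that $1/4$ is optimal. In each dimension $d\ge3$, for a dense set of $\theta\in(1/4,1)$, we construct a mixture on which the infinite-horizon sampler has error of order $\eta^{-\theta}/\log\eta$ with probability tending to one. These mixtures are finely tuned, but they use only two variances, whose ratio can be arbitrarily close to one. Together with an exact exponent for two classes, this shows that the attainable infinite-horizon exponents in dimension $d\geq 3$ have closure $\{0\}\cup[1/4,\infty)$.

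## 1 Introduction

Classifier guidance (Dhariwal and Nichol, 2021) and classifier-free guidance (Ho and Salimans, 2022) add a term of strength $\eta$ to the conditional score of a diffusion model. A basic measure of their effect is the classification confidence, which is the posterior probability of the requested class at the generated sample. Wu et al. (2024) gave the first rates for it on Gaussian mixture models (GMMs).

The paper *Elucidating Guidance in Variance Exploding Diffusion Models*, cited below as [EG], studies variance exploding (VE) models. It gives the rate $1-O(\eta^{-1}(\log\eta)^2)$ when all covariances equal $I_d$ and there are either two classes or nearly orthogonal means. It also simulates two classes with different variances. On this evidence it conjectures that the guarantee holds for multi-modal GMMs with a different variance for each cluster, and it leaves the proof open.

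One obstruction is elementary. If some class is wider than the target, then no point has confidence close to one, and we say that the confidence *stalls*. The substantial part of the problem is therefore the following question:

*When the classes have different variances and guidance does drive the confidence to one, how slow can the convergence be?*

### 1.1 Our Contribution

We answer this question for finite mixtures of isotropic Gaussians and the continuous-time reverse SDE with exact scores. The results cover both VE and variance preserving (VP) models. Constants may depend on the mixture and the diffusion time, but not on $\eta$.

**Stall or Converge with Exponent at Least 1/4.** For every such mixture, the probability that the error lies between $M\eta^{-1/4}$ and a fixed positive constant is $O(1/M)$ (Theorem 4.2). No condition on the means, weights or variances is needed. In particular, if the error tends to zero in probability, then it is $O_P(\eta^{-1/4})$.

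**The Exponent 1/4 Cannot Be Improved.** For $d\ge3$ and a dense set of $\theta\in(1/4,1)$, we construct a mixture with error of order $\eta^{-\theta}/\log\eta$ (Theorem 5.1). This holds with probability tending to one for infinite diffusion time, and with probability close to one for long finite diffusion time. The target has covariance $vI_d$ with $v>1$ arbitrarily close to one, and all other classes have covariance $I_d$. So the conjectured rate fails even when the confidence converges to one. Such mixtures are exceptional, in a sense made precise by Proposition 4.3.

**Exact Exponent for Two Classes.** For two classes with the target strictly wider, we compute the exponent (Theorem 4.1). At infinite diffusion time it is the ratio of the variances.

## 2 Related Work

**Theory on Classification Confidence.** The closest works are [EG] and Wu et al. (2024), which bound the error from above by comparison arguments under a shared covariance. Chidambaram et al. (2024) show that, for two Gaussians of equal variance, the guided ODE moves samples a distance of order at least $\sqrt\eta$. Li and Jiao (2025) show that the reciprocal of the class posterior is a martingale of the unguided conditional process, and that guidance lowers its mean. Proposition 4.3 uses their observation. Bradley and Nakkiran (2024), Ventura et al. (2026) and Pfrommer et al. (2026) solve guidance exactly in models whose unconditional law is a single Gaussian. We know of no earlier confidence rate for finite mixtures of classes with different variances.

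**Bifurcations and Tools.** Gaussian blurring can create critical points in dimension at least two (Damon, 1995), and Causin and Marta (2026) study bifurcations of density modes in diffusion models. Our examples use rate-induced tipping (Ashwin et al., 2012), in which a state escapes because it lags behind a moving equilibrium. For noise near such events, see Berglund and Gentz (2006) and Ritchie and Sieber (2016). Our gap theorem uses Bochner-type identities, the Łojasiewicz inequality, and an adapted time weight in the spirit of Thalmaier (1997). Approximating a Gaussian by a Gauss–Hermite mixture appears in Wu and Verdú (2010).

## 3 Preliminaries

**Target Distribution.** The data law is
$$p_*=\sum_{j=1}^K w_j\,\mathcal N(\mu_j,v_jI_d),\qquad K\ge2,\quad w_j,v_j>0. \tag{1}$$
Each component is a class, and class 1 is the target. The confidence $\mathcal P(x,1)$ is the posterior probability of class 1 at $x$.

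**Forward and Guided Reverse Processes.** The forward process $\mathrm dz_t=-f(t)z_t\,\mathrm dt+g(t)\,\mathrm dB_t$ has transition law $\mathcal N(m_tz_0,\sigma_t^2I_d)$. VE models have $m_t=1$ and $\sigma_t^2=t$ or $t^2$. The VP model has $m_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Write $S_t=\sigma_t^2/m_t^2$. The guided reverse SDE is
$$\mathrm dx_t=\Big[f(T-t)x_t+g(T-t)^2\big(\nabla\log p_{T-t}(x_t|1)+\eta\nabla\log p_{T-t}(1|x_t)\big)\Big]\mathrm dt+g(T-t)\,\mathrm dB_t,$$
with $x_0\sim\mathcal N(0,\sigma_T^2I_d)$ or $x_0\sim p_T(\cdot|1)$. Its error is $\mathcal E_\eta=1-\mathcal P(x_T,1)$.

The letters $c,C$ denote positive constants independent of $\eta$, and $A\asymp B$ means $cB\le A\le CB$.

### 3.1 A Common Form for VP and VE Models

We use the standard rescaling between VP and VE (Karras et al., 2022), followed by the time inversion of stochastic localization (see Montanari, 2023). Put
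$$\bar x=x_t/m_{T-t},\qquad \tau=(v_1+S_{T-t})^{-1},\qquad Y_\tau=\tau(\bar x-\mu_1).$$
Since $S_t'=g(t)^2/m_t^2$, in the clock $u=S_T-S_{T-t}$ the process $\bar x$ has unit noise and drift $-\tau(\bar x-\mu_1)+\eta\nabla_{\bar x}\log p(1|\bar x)$. Using $\mathrm d\tau=\tau^2\mathrm du$, we get
$$\mathrm dY_\tau=-\eta\nabla U(\tau,Y_\tau)\,\mathrm d\tau+\mathrm dW_\tau,\qquad U=\log(1+F), \tag{2}$$
on the interval from $\tau_0=(v_1+S_T)^{-1}$ to $\tau_1=1/v_1$. Here $F$ is the posterior odds against the target. With $\nu_j=\mu_j-\mu_1$ and $\delta_j=v_1-v_j$,
$$F(\tau,y)=\sum_{j\ge2}\frac{w_j}{w_1}(1-\delta_j\tau)^{-d/2}\exp\left(\frac{2\langle\nu_j,y\rangle-\delta_j|y|^2-\tau|\nu_j|^2}{2(1-\delta_j\tau)}\right). \tag{3}$$

We will use three facts.

- The error is $\mathcal E_\eta=F/(1+F)=1-e^{-U}$, evaluated at $(\tau_1,Y_{\tau_1})$.
- The odds satisfy $\partial_\tau F+\frac12\Delta F=0$.
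- If $\delta_j>0$, the $j$-th term of (3) is a constant multiple of the density of $\mathcal N(\nu_j/\delta_j,(\delta_j^{-1}-\tau)I_d)$.

The initial point $Y_{\tau_0}$ is Gaussian, and $(\tau_0,Y_{\tau_0})\to(0,0)$ in probability as $T\to\infty$. By the sampler with $T=\infty$ we mean (2) started from $(0,0)$.

## 4 Guidance with Different Variances: Stall or Converge Polynomially

### 4.1 Two Classes Converge at the Variance Ratio

We begin with the setting simulated in [EG].

**Theorem 4.1.** *Let $K=2$ in (1). If $v_1<v_2$, then $\sup_x\mathcal P(x,1)<1$. If $v_1>v_2$, then as $\eta\to\infty$,*
$$\frac{-\log\mathcal E_\eta}{\log\eta}\longrightarrow\gamma_T:=\frac{v_1}{v_2}\cdot\frac{v_2+S_T}{v_1+S_T}\quad\text{in probability},$$
*where $\gamma_\infty=v_1/v_2$.*

For $\Sigma_2=I_d$ and $T=\infty$, the choice $\Sigma_1=2I_d$ gives error $\eta^{-2+o_P(1)}$, while $\Sigma_1=0.5I_d$ stalls. Two classes with different variances therefore never show slow convergence.

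### 4.2 Every Mixture Has a Gap

With more classes, $U(\tau,\cdot)$ may have local minima. Strong guidance can hold the sampler in such a trap and release it later. If the release leaves a short time $s$ before the end, the final error is about $1/(\eta s)$. The next theorem shows that no mixture can time the release arbitrarily precisely.

**Theorem 4.2.** *For every mixture (1) and every $T\in(0,\infty]$, there are $c_0,C>0$ such that for all $\eta\ge1$ and $M\ge1$,*
$$\mathbb P\big(M\eta^{-1/4}\le\mathcal E_\eta\le c_0\big)\le C/M.$$

The proof is in Appendix B. The intuition is as follows. In the last window of length $\eta^{-1/2}$, the sampler spends a constant fraction of its time at speed $O(\eta^{1/2})$. Over this window the Brownian displacement is of order $\eta^{-1/4}$. This blurs the release time by about $\eta^{-3/4}$, so a released sample should have error at most about $\eta^{-1/4}$.

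On average over stopping times the bound is much better. Let $\mathcal E_\eta(\tau)=1-e^{-U(\tau,Y_\tau)}$.

**Proposition 4.3.** *For every mixture (1) and every $T\in(0,\infty]$, there are $c_0,C>0$ such that for all $\eta,M\ge1$,*
$$\int_{\tau_0}^{\tau_1}\mathbb P\big(M/\eta\le\mathcal E_\eta(\tau)\le c_0\big)\,\mathrm d\tau\le C/M.$$

When $T=\infty$, adding the same amount to all variances changes only $\tau_1$. By Fatou's lemma, the added amounts that produce an exponent in $(0,1)$ form a null set. Slow examples must therefore be tuned.

## 5 A Slightly Wider Target Can Make Convergence Slow

**Theorem 5.1.** *Let $d\ge3$. Let $q\ge1$ be an integer, let $p,k$ be even integers with $2\le k\le p/2-2$, and set*
$$\theta=\frac{pq-1-k}{pq+p-1}.$$
*For every $v>1$ sufficiently close to 1, there are a mixture (1) with $v_1=v$ and $v_2=\dots=v_K=1$, and constants $c,C>0$, such that the event*
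$$A_\eta=\Big\{\frac{c}{\eta^{\theta}\log\eta}\le\mathcal E_\eta\le\frac{C}{\eta^{\theta}\log\eta}\Big\}$$
*satisfies $\lim_{\eta\to\infty}\mathbb P(A_\eta)=1$ when $T=\infty$. For finite diffusion times, $\lim_{T\to\infty}\liminf_{\eta\to\infty}\mathbb P(A_\eta)=1$.*

For example, $(p,q,k)=(8,1,2)$ gives $\theta=1/3$. Taking $q=1$ and $k=p/2-2$, with $p$ a multiple of 4, gives $\theta=(p+2)/(4p-2)$, which tends to $1/4$.

The proof, in Appendix C, has three parts.

1. We design a planar gradient flow that lags behind a moving trap and escapes exactly at the final time. A higher-order term then advances the escape by a prescribed power of $\eta$.
2. We realize its Taylor expansion as the odds of a GMM that has no further trap after the escape.
3. We show that the noise does not destroy the timing. This step needs $k\le p/2-2$.

**Corollary 5.2.** *Fix $d\ge3$ and $T=\infty$. Let $\Theta$ be the set of real numbers that are the limit in probability of $-\log\mathcal E_\eta/\log\eta$ for some mixture (1). Then the closure of $\Theta$ is $\{0\}\cup[1/4,\infty)$.*

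**Proof.** Exponents are nonnegative, and Theorem 4.2 excludes $(0,1/4)$. Theorem 4.1 supplies $0$ and $(1,\infty)$. In Theorem 5.1 we have $1-\theta=(p+k)/(p(q+1)-1)$. For fixed $q$ and $p\to\infty$, these values accumulate at every point of $[\frac1{q+1},\frac3{2(q+1)}]$. The union of these intervals over $q\ge1$ is $(0,3/4]$. ∎

## 6 Conclusion

For isotropic Gaussian classes with arbitrary variances, the error of the exact guided reverse SDE either stays above a constant or is $O_P(\eta^{-1/4})$. In dimension at least three, no larger exponent holds for all mixtures. The guarantee of [EG] thus extends to different variances only if stalling is allowed and the exponent is lowered from $1$ to $1/4$.

**Future work and limitation.** Our constants depend on the mixture, and we do not treat discretization, score error or the probability flow ODE. The slow examples have many components and describe the worst case, not typical data. We leave open the optimal exponent in dimensions one and two, whether one mixture attains exactly $1/4$, and whether a gap persists for anisotropic covariances.

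# Appendix

Throughout, $\mathcal L_\tau=-\eta\nabla U(\tau,\cdot)\cdot\nabla+\frac12\Delta$ is the generator of (2), and $\mathcal D=\partial_\tau+\mathcal L_\tau$. The standard results that we quote are stated in Appendix D.

## A Results for Two Classes

**Proof of Theorem 4.1.** If $v_1<v_2$, then $\log F(\tau_1,\cdot)$ is a strictly convex quadratic, so $F(\tau_1,\cdot)$ is bounded below by a positive constant.

Suppose $v_1>v_2$. Put $z=\nu_2/\delta_2$, $\varsigma_\tau=\delta_2^{-1}-\tau$ and $D=|Y-z|$. Then $F\asymp e^{-D^2/(2\varsigma_\tau)}$, and the drift of $Y$ is $\eta\frac{F}{1+F}(Y-z)/\varsigma_\tau$. Let $D_*=\sqrt{2\varsigma_{\tau_0}\log\eta}$. Since $\varsigma_{\tau_0}/\varsigma_{\tau_1}=\gamma_T$, it suffices to show that $D_{\tau_1}/D_*\to1$ in probability. Fix $\epsilon\in(0,1)$.

*Upper bound.* Where $D\ge(1+\epsilon)D_*$, the drift has norm at most $C\eta De^{-D^2/(2\varsigma_{\tau_0})}$, which is at most 1 for large $\eta$. Considering the path after its last visit to $\{D\le(1+\epsilon)D_*\}$ gives $D_{\tau_1}\le(1+\epsilon)D_*+O_P(1)$.

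*Lower bound.* Let $\Psi=\sqrt{\eta^{-\epsilon}+D^2}$. Its martingale part has quadratic variation at most $\tau_1$, so its supremum is $O_P(1)$. Its drift satisfies
$$\mathcal L_\tau\Psi\ge\frac{\eta F}{1+F}\,\frac{D^2}{\varsigma_\tau\Psi}+\frac{\eta^{-\epsilon}}{2\Psi^3}\ge0.$$
Suppose $\varsigma_\tau\ge(1-\epsilon)\varsigma_{\tau_0}$, which holds on a fixed initial time interval, and $D\le(1-\epsilon)D_*$. Then $\eta F/(1+F)\ge c\eta^\epsilon$. Using the first term when $D\ge\eta^{-\epsilon/2}$ and the second otherwise, we get $\mathcal L_\tau\Psi\ge c\eta^{\epsilon/2}$. So $D$ reaches $(1-\epsilon)D_*$ with probability tending to one. Afterwards it decreases by at most $O_P(1)$, because $\mathcal L_\tau\Psi\ge0$. ∎

## B The Gap for the Classification Confidence

If some $\delta_j<0$, or if $0\in\operatorname{conv}\{\nu_j:j\ge2,\ \delta_j=0\}$, then (3) is bounded below by a positive constant on $[0,\tau_1]\times\mathbb R^d$. Theorem 4.2 and Proposition 4.3 then hold because their events are empty for small $c_0$. We exclude these two cases for the rest of this appendix. Write $V=U(\tau_1,\cdot)$.

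**Lemma B.1.** *On $[0,\tau_1]\times\mathbb R^d$ the following hold.*

1. *Every partial derivative of $U$ of positive order in $(\tau,y)$ is bounded.*
2. *There is $u_0\in(0,1]$ such that $|\nabla F|\ge cF$ and $|\nabla U|\ge cU$ wherever $U\le u_0$.*
3. *There are a finite set $\mathcal C\subset\mathbb R$ and $c_1\in(0,1]$ with $|\nabla V|\ge c_1\min\{1,\operatorname{dist}(V,\mathcal C)\}$.*

**Proof.** Write $F=F_e+F_n$, where $F_e$ collects the terms with $\delta_j=0$. These terms are exponentials of affine functions of $(\tau,y)$. The function $F_n$ and each of its derivatives are $O(e^{-c|y|^2})$. So each derivative of $F$ is $O(1+F)$, which gives part 1.

We claim that $|\nabla F|\ge cF$ outside a fixed ball. If $F_e$ has no terms, then $\langle y,\nabla F\rangle\le-c|y|^2F$ for large $|y|$. Otherwise, separating $0$ from the convex hull above gives a unit vector $e$ with $\partial_eF_e\ge cF_e$. Since $F_e\ge ce^{-C|y|}$, the contribution of $F_n$ is negligible for large $|y|$. This proves the claim.

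Outside the ball, therefore, $|\nabla U|\ge c(1-e^{-U})\ge\frac c2\min\{1,U\}$. For part 2, take $u_0$ below the minimum of $U$ on the closed ball. For part 3, cover the closed ball by finitely many neighborhoods from Lemma D.1. Let $\mathcal C$ consist of $0$ and the values of $V$ at their centers. ∎

Put $h=\eta^{-1/2}$ and $I=[\tau_1-2h,\tau_1]$.

**Lemma B.2.** *There is a constant $B$ such that, for large $\eta$, with probability at least $1-Ch$ the set $\{\tau\in I:|\nabla V(Y_\tau)|\le Bh\}$ has measure at least $h$.*

**Proof.** Write $\Gamma=|\nabla V|$ and $n_0=|\mathcal C|+1$. Let $B\ge1$, and take $\eta$ so large that $Bh\le1/4$ and $I\subset[\tau_0,\tau_1]$. Define
$$\psi(u)=B^2hu+B\sum_{z\in\mathcal C}\arctan\frac{u-z}{Bh}.$$
Then $0<\psi'\le n_0/h$ and $|\psi''|\le\psi'/h\le\eta\psi'/4$. Moreover,
$$\Gamma>Bh\quad\Longrightarrow\quad\psi'(V)\Gamma^2\ge c_1^2B^2h/2. \tag{4}$$
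Indeed, if $\operatorname{dist}(V,\mathcal C)\ge1$, then $\Gamma\ge c_1$ and $\psi'\ge B^2h$. Otherwise $\operatorname{dist}(V,\mathcal C)\le\Gamma/c_1$, and
$$\psi'\Gamma^2\ge\frac{h^{-1}\Gamma^2}{1+\Gamma^2/(c_1Bh)^2}\ge\frac{B^2h}{1+c_1^{-2}}.$$

On $I$ we have $|\nabla U-\nabla V|\le Ch$. Hence $\mathcal L_\tau V\le-\eta\Gamma^2+C\eta h\Gamma+C\le-\eta\Gamma^2/2+C$. Let $\alpha=1/(4n_0h)$, so that $\alpha\psi'\le\eta/4$. By (4),
$$\frac{\mathcal L_\tau e^{\alpha\psi(V)}}{\alpha e^{\alpha\psi(V)}}=\psi'\mathcal L_\tau V+\tfrac12(\psi''+\alpha\psi'^2)\Gamma^2\le-\tfrac14\eta\psi'\Gamma^2+\frac{C_2}h\le\frac1h\Big(C_2-\frac{c_1^2B^2}8\mathbf 1_{\{\Gamma>Bh\}}\Big),$$
where $C_2$ does not depend on $B$. With $\tau'=\tau_1-2h$, the process
$$\exp\left(\alpha\Big[\psi(V(Y_\tau))-\psi(V(Y_{\tau'}))+\frac1h\int_{\tau'}^\tau\Big(\frac{c_1^2B^2}8\mathbf 1_{\{\Gamma>Bh\}}-C_2\Big)\Big]\right)$$
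is therefore a nonnegative supermartingale on $I$, started from 1.

Suppose that the conclusion fails and that $V(Y_{\tau'})\le1/(Bh)$. Since $V\ge0$, the square bracket at $\tau_1$ is at least $c_1^2B^2/8-2C_2-B-\pi B|\mathcal C|$. Fix $B$ so that this is at least 1. The event then has probability at most $e^{-\alpha}\le Ch$.

Finally, $\mathcal DU\le C$ and $|U-V|\le C$. Since $U$ grows at most linearly, this gives $\mathbb EV(Y_{\tau'})\le C$. Markov's inequality yields $\mathbb P(V(Y_{\tau'})>1/(Bh))\le Ch$. ∎

**Proof of Theorem 4.2.** By enlarging $C$, we may assume that $\eta$ is large. Fix a smooth nondecreasing $\chi:\mathbb R\to[0,3]$ whose derivative has compact support and equals 1 on $[1,2]$. For $\eta^{-1/4}\le\epsilon\le u_0/2$, put
$$\phi=\chi(V/\epsilon),\qquad u(\tau,y)=\mathbb E[\phi(Y_{\tau_1})\mid Y_\tau=y].$$
Then $|\nabla\phi|\le C\eta^{1/4}$ and $|\Delta\phi|\le C\eta^{1/2}$. By Lemma B.1(1), for each fixed $\eta$ the function $u$ is smooth with bounded derivatives, and $\mathcal Du=0$. It follows that
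$$\mathcal D(u^2)=|\nabla u|^2,\qquad\mathcal D|\nabla u|^2=\|\nabla^2u\|_F^2+2\eta\,\nabla u^\top\nabla^2U\,\nabla u,\qquad\mathcal D\partial_\tau u=\eta\,\nabla\partial_\tau U\cdot\nabla u.$$
Below, these functions are evaluated along $(\tau,Y_\tau)$. Itô's formula and the first two identities give
$$\mathbb E\int_I|\nabla u|^2\le9,\qquad\mathbb E\int_I\|\nabla^2u\|_F^2\le C\eta. \tag{5}$$
Let $Z_\tau=\partial_\tau u(\tau,Y_\tau)$ and $A=C\eta\int_I|\nabla u|$. The third identity and (5) give, for $\tau\in I$,
$$\mathbb E[Z_{\tau_1}\mid\mathcal F_\tau]\le|Z_\tau|+\mathbb E[A\mid\mathcal F_\tau],\qquad\mathbb EA\le C\eta\sqrt h=C\eta^{3/4}. \tag{6}$$

We now average (6) over the times at which the sampler is slow. On $I$, let $\omega_\tau=h^{-1}\mathbf 1\{|\nabla V(Y_\tau)|\le Bh\}$ until its integral reaches 1, and let $\omega_\tau=0$ afterwards. This weight is adapted, and $\int_I\omega^2\le1/h$. By Lemma B.2, its total mass $\Omega\le1$ equals 1 with probability at least $1-Ch$.

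Where $\omega_\tau>0$ we have $|\nabla U|\le Ch$, so
$$|Z_\tau|=|\mathcal L_\tau u|\le C\eta^{1/2}|\nabla u|+C\|\nabla^2u\|_F.$$
By (5), (6) and the Cauchy–Schwarz inequality,
$$\mathbb E[\Omega Z_{\tau_1}]\le\mathbb E\int_I\omega_\tau|Z_\tau|\,\mathrm d\tau+\mathbb E[\Omega A]\le Ch^{-1/2}\eta^{1/2}+C\eta^{3/4}\le C\eta^{3/4}.$$

At the final time,
$$Z_{\tau_1}=-\mathcal L_{\tau_1}\phi=\eta\epsilon^{-1}\chi'(V/\epsilon)|\nabla V|^2-\tfrac12\Delta\phi.$$
This is at most $C\eta^{5/4}$, so $\mathbb E[(1-\Omega)Z_{\tau_1}]\le C\eta^{3/4}$ as well. By Lemma B.1(2), it is at least $c\eta\epsilon\mathbf 1\{\epsilon\le V\le2\epsilon\}-C\eta^{1/2}$. Hence
$$\mathbb P\big(\epsilon\le V(Y_{\tau_1})\le2\epsilon\big)\le C\eta^{-1/4}/\epsilon.$$
Sum this over the values $\epsilon=2^iM\eta^{-1/4}\le u_0/2$ with $i\ge0$. Since $\mathcal E_\eta=1-e^{-V}\le V$, the theorem follows with $c_0=1-e^{-u_0/2}$. ∎

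**Proof of Proposition 4.3.** Use the same $c_0$. Let $\epsilon=M/\eta$ and $\chi(x)=x/(x+\epsilon)$. The heat equation for $F$, the concavity of $\chi$ and Lemma B.1(2) give
$$\mathcal D\chi(F)\le-\frac{\eta\epsilon|\nabla F|^2}{(F+\epsilon)^2(1+F)}\le-cM\,\mathbf 1\{F\ge\epsilon,\ U\le u_0\}.$$
Apply Itô's formula, and use $0\le\chi\le1$ and $\mathcal E_\eta(\tau)\le F$. ∎

## C Construction of the Slow Mixtures

Fix $p,q,k$ as in Theorem 5.1, and put $n=pq$. Both $n$ and $n+k$ are even, and $2\le k\le n-2$.

### C.1 A Planar Flow That Escapes at the Last Moment

Here $r$ denotes the remaining time, and a dot denotes $-\mathrm d/\mathrm dr$. For $\xi=(a,b)$ and parameters $\kappa\ge0$, $\lambda>0$, let
$$\Phi(r,\xi)=\big(r^q-a^n+\kappa na^{n-1}b,\ \ \lambda(b^n+a^n-2r^q)\big),$$
where $r^q$ is read as $0$ if $r<0$. For $\kappa>0$ and $r\ge0$ we have $\Phi=-J\nabla_\xi G_0$, where
$$J=\operatorname{diag}(1,\lambda/\kappa),\qquad G_0(r,\xi)=\frac{a^{n+1}}{n+1}-r^qa-\kappa\Big(\frac{b^{n+1}}{n+1}+b(a^n-2r^q)\Big).$$

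Call a locally Lipschitz path *$\gamma$-forced* if $\dot\xi=\Phi(r,\xi)+\zeta$ with $|\zeta|\le\gamma|\xi|^{n+k}$. Call it *unforced* if $\zeta=0$. Put $\mathbf e=(1,-1)$.

**Lemma C.1.** *There are $\kappa,\lambda,\epsilon_1>0$, a number $r_1\ge1$, a neighborhood $\mathcal B\subset\{1/2\le|\xi|\le2,\ a>0\}$ of $\mathbf e$, and an unforced path $\xi^*=(a^*,b^*)$ on $0<r<\infty$ with the following properties.*

1. *We have $a^*>0$. As $r\downarrow0$, $b^*\to+\infty$ and $a^*/b^*\to0$.*
2. *Let $r_0\ge r_1$ and $\gamma r_0^{k/p}\le\epsilon_1$. Every $\gamma$-forced path with $\xi(r_0)\in r_0^{1/p}\mathcal B$ stays in $r^{1/p}\mathcal B$ for $r_1\le r\le r_0$, and $|\xi(r_1)-\xi^*(r_1)|\le C(\gamma+e^{-cr_0})$.*

**Proof.** *Step 1: a contracting trap.* Use the norm $\|\xi\|=\max\{2|a|,|b|\}$. The logarithmic norm of a matrix $A$, which bounds the growth rate of $\|\xi\|$ under $\dot\xi=A\xi$, is
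$$\max\{A_{11}+2|A_{12}|,\ A_{22}+|A_{21}|/2\}.$$
For $\kappa=0$ we have $\Phi(1,\mathbf e)=0$. The Jacobian there has rows $(-n,0)$ and $\lambda(n,-n)$. Choose a small closed $\|\cdot\|$-ball $\mathcal B$ around $\mathbf e$, independent of $\lambda$, on which the Jacobian has negative logarithmic norm. We also require $a\ge1/2$, $a^n\le3/2$, $b\le-1/2$ and $|\xi|\le2$ on $\mathcal B$.

Let $\lambda$ range over a compact subset of $(0,\infty)$, and let $\kappa$ be small. The logarithmic norm is then at most $-c$ on $\mathcal B$. Since $\Phi(r,\xi)=r^q\Phi(1,r^{-1/p}\xi)$, the distance $D=\|r^{-1/p}\xi-\mathbf e\|$ of a $\gamma$-forced path in the trap obeys
$$\dot D\le r^{(n-1)/p}\big[-cD+C(\kappa+\gamma r^{k/p}+1/r)\big]\qquad(r\ge1).$$
So the trap $r^{1/p}\mathcal B$ is invariant for $r\ge r_1$, provided $\kappa$, $\epsilon_1$ and $1/r_1$ are small.

The distance $D'$ between a $\gamma$-forced and an unforced path in the trap obeys $\dot D'\le-cD'+C\gamma r^{(n+k)/p}$. Integrating gives $D'(r_1)\le C(\gamma+e^{-cr_0})$, with a smaller $c$. In particular, the unforced paths started at $r_0^{1/p}\mathbf e$ converge as $r_0\to\infty$, uniformly in the parameters. Their limit $\xi^*$ satisfies part 2, and $\xi^*(r_1)$ is continuous in $(\lambda,\kappa)$.

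*Step 2: tuning the blow-up time.* Unforced paths preserve $a>0$. For $r\le r_1$, the coordinate $b$ is bounded below, and $a$ stays bounded while $b$ does. Once $b$ is large, $\dot b\ge\lambda b^n/2$. Thus $\xi^*$ can cease to exist only through $b\to+\infty$, and it does so within time $Cb^{1-n}$ of reaching a large value $b$. By continuous dependence, the following disjoint conditions are both open in $(\lambda,\kappa)$:

- (E) $\xi^*$ blows up at some $r>0$.
- (L) $\xi^*$ exists down to and including $r=0$.

Take $\kappa=0$. Then $a^*$ does not depend on $\lambda$, extends to $r=0$, and has $a^*(0)>0$. So $\dot b\ge\lambda(b^n+c)$ on a fixed interval $[0,r']$. Since $\int_{\mathbb R}\mathrm db/(b^n+c)<\infty$, condition (E) holds for a large value $\lambda_+$.

Also $(a^*)^n\le\frac32r^q$ for $r\ge r''$, where $r''\ge1$ is independent of $\lambda$. In this range $\dot b<0$ whenever $b=-1/2$, so $b^*(r'')\le-1/2$. On $[0,r'']$ we have $\dot b\le C\lambda$ whenever $-1/2\le b\le0$. So for a small value $\lambda_-$ we have $b^*<0$ throughout, and (L) holds.

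Apply Step 1 on $[\lambda_-,\lambda_+]$. Fix $\kappa>0$ so small that (L) and (E) persist at the two endpoints and $n\kappa\le\lambda_-/4$. By connectedness, some $\lambda$ in the interval satisfies neither condition. For this $\lambda$, the blow-up occurs exactly at $r=0$.

*Step 3: the direction of escape.* Near $r=0$, put $\alpha=a^*/b^*>0$. There $\Phi_2\ge\lambda(a^n+b^n)/2$, so
$$b\frac{\mathrm d\alpha}{\mathrm db}=\frac{\Phi_1}{\Phi_2}-\alpha\le\frac{2n\kappa}\lambda\,\frac{\alpha^{n-1}}{1+\alpha^n}-\alpha+o(1)\le-\frac\alpha2+o(1).$$
Hence $\alpha\to0$. ∎

Fix these parameters. The next lemma shows that a small positive forcing advances the escape by a comparable amount.

**Lemma C.2.** *There are $c_*,c_2>0$ with the following property. Given $0<c_-<c_+$, fix a sufficiently small $\varrho>0$, and then let $\ell>0$ be sufficiently small. Let $1/\ell\le r_0\le(\varrho/\ell)^p$, and let $\xi:[0,r_0]\to\mathbb R^2$ be $C^1$ with $\xi(r_0)\in r_0^{1/p}\mathcal B$. Suppose that, until $(r,\xi)$ first leaves*
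$$\mathcal R=\big\{c_*\max\{1,r\}^{1/p}\le|\xi|\le3\varrho/\ell\big\},$$
*the forcing $\zeta=\dot\xi-\Phi(r,\xi)$ satisfies*
$$c_-\ell^k|\xi|^{n+k}\le\zeta_i\le c_+\ell^k|\xi|^{n+k},\qquad i=1,2. \tag{7}$$
*Then $b$ reaches $\varrho/\ell$ before the path leaves $\mathcal R$. It does so at a time $r\asymp\ell^k$, and at that time $G_0(0,\xi)\le-c_2b^{n+1}$.*

**Proof.** Put $R=\varrho/\ell$.

*Step 1: stability of the escape time.* Consider any $\gamma$-forced path with $\ell^{k+1}\le\gamma\le2c_+\ell^k$. Suppose it starts in the trap at a time in $[1/(2\ell),R^p]$, and allow it to continue to negative $r$. We show that it reaches $b=R$ at a time $|r|\le C\gamma$, and that it stays in the interior of $\mathcal R$ until then. Note that $\gamma R^k\le2c_+\varrho^k$ is small.

Choose a small $\alpha_0\le1$ and a large $R_0$ so that on
$$\mathcal K=\{b\ge R_0/2,\ |a|\le\alpha_0b,\ |r|\le1\}$$
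we have
$$G_0(0,\xi)\le-c_2b^{n+1},\qquad\Phi_2\ge\lambda b^n/2,\qquad|\partial_a(\Phi_1/\Phi_2)|\le C\alpha_0^{n-2}/b\le1/b.$$
By Lemma C.1(1), we may also assume that $a^*\le\alpha_0b^*/2$ and $r\le1/2$ whenever $b^*\ge R_0/2$.

Lemma C.1(2) controls the path down to $r_1$, where it is within $C\gamma$ of $\xi^*$. Grönwall's inequality keeps it within $C\gamma$ of $\xi^*$ until $b^*=2R_0$. The path $\xi^*$ crosses $b=R_0$ transversally. So the values of $(a,r)$ for the two paths at this level differ by $O(\gamma)$.

For $R_0\le b\le R$, and while the path is in $\mathcal K$, we have $\dot b>0$. Using $b$ as the independent variable,
$$\frac{\mathrm da}{\mathrm db}=\frac{\Phi_1}{\Phi_2}+O(\gamma b^k),\qquad\frac{\mathrm dr}{\mathrm db}=-\frac1{\Phi_2}+O(\gamma b^{k-n}).$$
On $\mathcal K$, the function $\Phi_1/\Phi_2$ is $O(b^{-n})$-Lipschitz in $r$, and $1/\Phi_2$ is $O(b^{-n-1})$-Lipschitz in $(a,r)$. Write $(a^*(b),r^*(b))$ for $\xi^*$ in this parametrization, and let $D=|a-a^*|+|r-r^*|$. Then
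$$\mathrm dD/\mathrm db\le(b^{-1}+Cb^{-n})D+C\gamma b^k,$$
so $D\le C\gamma b^{k+1}$. Substituting this into the equation for $r$ gives
$$|r-r^*|\le C\gamma+C\gamma\int_{R_0}^\infty b^{k-n}\,\mathrm db\le C\gamma.$$
For small $\varrho$, these bounds keep the path in $\mathcal K$ until $b=R$. Since $0<r^*(R)\le CR^{1-n}\le C\gamma$, the arrival time satisfies $|r|\le C\gamma$.

In all three stages we have $2c_*\max\{1,r\}^{1/p}\le|\xi|\le2R$, for a constant $c_*$ determined by $\xi^*$. Here we use that $\xi^*$ never vanishes.

*Step 2: the upper bound.* Take the given path up to its exit from $\mathcal R$, or up to $r=0$ if it does not exit. Continue it from there without forcing. Step 1 applies with $\gamma=2c_+\ell^k$. So the given path cannot leave $\mathcal R$ before $b=R$. If it reaches $b=R$, it does so at a time $r\le C\ell^k$ and inside $\mathcal K$.

*Step 3: the lower bound.* Let $\Delta_0=c'\ell^k$, with $c'>0$ small. Let $\xi^\circ$ solve $\dot\xi^\circ=\Phi(r-\Delta_0,\xi^\circ)$ with $\xi^\circ(r_0)=\xi(r_0)$. Since $|\Phi(r-\Delta_0,\cdot)-\Phi(r,\cdot)|\le C\Delta_0r^{q-1}$ for $r\geq 1$, the invariance estimate in Lemma C.1 applies to $\xi^\circ$ and has a strict inward margin. It puts $r^{-1/p}\xi^\circ$ in a fixed compact subset of the interior of $\mathcal B$ at $r=r_0-1$. From then on, $\xi^\circ$ is an unforced path in the shifted time $r-\Delta_0$, started in the trap. By Step 1 with $\gamma=\ell^{k+1}$, it reaches $b^\circ=R$ at $r=\Delta_0+O(\ell^{k+1})\ge\Delta_0/2$. Also $a^\circ>0$ throughout.

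For $a>0$, the component $\Phi_1$ increases with $b$, and $\Phi_2$ increases with $a$. Suppose that at some time $\xi\ge\xi^\circ$ coordinatewise, with equality in coordinate $i$, and that the path has not left $\mathcal R$. Then (7) gives
$$\dot\xi_i-\dot\xi_i^\circ\ge c_-c_*^{n+k}\ell^k\max\{1,r\}^q-C\Delta_0\max\{1,r\}^{q-1}>0,$$
provided $c'$ is small. Hence $\xi\ge\xi^\circ$ persists. So $b$ reaches $R$ no later than $b^\circ$ does, at a time $r\ge\Delta_0/2$. ∎

### C.2 Realizing a Taylor Expansion Without Extra Traps

**Lemma C.3.** *Let $N\ge2$, and let $P$ be a polynomial on $\mathbb R^d$ of degree less than $N$ with $P(0)=0$. There are $\varepsilon>0$ and a finite sum $F_\star(y)=\sum_jA_je^{-|y-z_j|^2/2}$, with all $A_j>0$, such that:*

1. *$F_\star=1+\varepsilon P+O(|y|^N)$ near $0$.*
2. *$F_\star$ is even in each variable in which $P$ is even.*
3. *$F_\star$ has no critical point in $\{F_\star<1\}$.*

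**Proof.** Let $t_i$ and $\omega_i$ be the $N$ nodes and weights of Lemma D.3(1). Then
$$\varphi(x)=\sum_i\omega_ie^{t_ix-x^2/2}=1+O(x^{2N}).$$
By Lemma D.3(2), $e^{x^2/2}\varphi'(x)=\sum_i\omega_i(t_i-x)e^{t_ix}$ has at most $2N-1$ real zeros with multiplicity. So it vanishes only at $0$. Since $\varphi$ is positive and vanishes at infinity, the product $F_0(y)=\prod_i\varphi(y_i)$ satisfies $F_0<1$ and $\nabla F_0\ne0$ away from the origin.

By the Vandermonde determinant, linear combinations of the functions $e^{t_ix-x^2/2}$ realize every Taylor polynomial of degree less than $N$. Taking products, we find a linear combination $H$ of the Gaussians in $F_0$ with $H=P+O(|y|^N)$. The nodes are symmetric, so we may symmetrize $H$ in each variable in which $P$ is even.

Put $F_\star=F_0+\varepsilon H$. For small $\varepsilon$ its coefficients are positive, and parts 1 and 2 hold. Its critical points lie in the convex hull of the centers, so they tend to $0$ as $\varepsilon\to0$.

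Suppose part 3 fails along a sequence $\varepsilon\to0$. Then $(0,0)$ is in the closure of
$$\{(\varepsilon,y):\varepsilon>0,\ \nabla F_0(y)+\varepsilon\nabla H(y)=0,\ F_0(y)+\varepsilon H(y)<1\}.$$
Lemma D.2 gives an analytic arc $(\varepsilon(t),y(t))$ that starts at $(0,0)$ and lies in this set for small $t>0$. For such $t$ we have $y(t)\ne0$.

Let $A(t)=1-F_0(y(t))$ and $Q(t)=H(y(t))$. Both vanish at $t=0$, and $A'=\varepsilon Q'$. The functions $A$ and $\varepsilon$ are analytic, vanish at $0$ and are positive afterwards. So $A',\varepsilon'>0$ for small $t>0$, and hence $Q'>0$. Therefore
$$A(t)=\int_0^t\varepsilon Q'<\varepsilon(t)Q(t).$$
This says that $F_0+\varepsilon H>1$ on the arc, a contradiction. ∎

### C.3 Proof of Theorem 5.1

**Step 1: the mixture.** Let
$$G_1(a,b)=-(a+b)^{n+k+1}-a^{n+k+1}-b^{n+k+1}.$$
Since $n+k$ is even, there are $0<c_-<c_+$ such that both coordinates of $-J\nabla G_1(\xi)$ lie between $2c_-|\xi|^{n+k}$ and $\frac12c_+|\xi|^{n+k}$.

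Split $y=(y',y'')\in\mathbb R^2\times\mathbb R^{d-2}$. Put $G(s,y')=G_0(s,J^{1/2}y')+G_1(J^{1/2}y')$, and define the polynomial
$$\Pi(s,y)=\sum_{i=3}^d(y_i^2+s)+\sum_{j\ge0}\frac{y_3^{2j}}{(2j)!}(2\partial_s-\Delta_{y'})^jG(s,y').$$
It solves $\partial_s\Pi=\frac12\Delta\Pi$. For each $i\ge3$, it is even in $y_i$ and has $\partial_i^2\Pi(0,0)=2$.

Apply Lemma C.3 to $P=\Pi(0,\cdot)$ with $N>\max\{\deg P,n+p\}$. Let $\bar F(s,\cdot)=F_\star*\mathcal N(0,sI_d)$. The difference $\bar F-1-\varepsilon\Pi$ is analytic near $(0,0)$, solves the heat equation, and is $O(|y|^N)$ at $s=0$. So all its Taylor monomials $s^iy^\alpha$ have $2i+|\alpha|\ge N$.

We choose a small $\varrho$ below, depending only on the objects defined so far. Let $\tau_1=v-1\in(0,\varrho^p]$ and $y^0=(\tau_1^{1/p}J^{-1/2}\mathbf e,0)$. Give the target the parameters $\mu_1=0$ and $v_1=1/\tau_1$. For each center $z_j$ of $F_\star$, add a class with
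$$\mu_j=(z_j-y^0)/v,\qquad v_j=v_1/v.$$
Then $\delta_j^{-1}=1+\tau_1$. By Section 3.1, we can choose positive weights so that
$$F(\tau,y)=\bar F(\tau_1-\tau,\,y+y^0).$$
Rescaling the data turns the variances into $v$ and $1$. This acts on (2) by Brownian scaling and leaves $\eta$ and the values of $F$ unchanged. We may therefore work with the present normalization.

From now on, write $s=\tau_1-\tau$ and replace $Y$ by $Y+y^0$. We prove that $\mathbb P(A_\eta)\to1$ for every deterministic start $(\tau_0,Y_{\tau_0})$ in a fixed neighborhood of $(0,y^0)$, with the same constants $c,C$. This gives the claim for $T=\infty$. The claim for finite $T$ then follows from Fatou's lemma, because the start lies in this neighborhood with probability tending to one as $T\to\infty$.

**Step 2: the local equations.** Put
$$\beta=\eta\varepsilon/2,\qquad\ell=\beta^{-1/(n+p-1)},\qquad X=J^{1/2}Y',\qquad\rho=|X|+s^{1/p}.$$
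Near $(s,y)=(0,0)$ and on $\{y''=0\}$, we have
$$\bar F=1+O(\rho^p),\qquad\nabla_{y'}\bar F=\varepsilon\nabla G+O(\rho^{n+p}),\qquad\nabla G=O(\rho^n).$$
Using the evenness of $\bar F$ in each $y_i$ with $i\ge3$, equation (2) becomes
$$\mathrm dX=\beta\big[\Phi(s,X)-J\nabla G_1(X)+O(\rho^{n+p}+|Y''|^2)\big]\mathrm d\tau+J^{1/2}\mathrm dW', \tag{8}$$
$$\mathrm dY_i=-\beta\,\varpi_i(s,Y)\,Y_i\,\mathrm d\tau+\mathrm dW_i,\qquad1\le\varpi_i\le3,\quad i\ge3. \tag{9}$$
For small $\varrho$, these equations hold while $|X|\le4\varrho$ and $|Y''|\le\varrho$. Their constants do not depend on $\varrho$ or $\tau_1$.

**Step 3: removing the noise.** Start the following Ornstein–Uhlenbeck processes from $0$ at time $\tau_0$:
$$\mathrm dO'=-\ell^{-p}O'\,\mathrm d\tau+J^{1/2}\mathrm dW',\qquad\mathrm dO_i=-\beta O_i\,\mathrm d\tau+\mathrm dW_i\quad(i\ge3).$$
By Lemma D.4, with probability tending to one,
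$$\sup|O'|\le\ell^{p/2}\log\beta,\qquad\sup|O_i|\le\beta^{-1/2}\log\beta.$$
We work on this event. Equation (9) gives $\frac{\mathrm d}{\mathrm d\tau}|Y_i-O_i|\le-\beta|Y_i-O_i|+2\beta|O_i|$. So, while (9) holds,
$$|Y''_\tau|\le|Y''_{\tau_0}|e^{-\beta(\tau-\tau_0)}+C\beta^{-1/2}\log\beta. \tag{10}$$

Let $r=s/\ell^p$ and $\xi=(X-O')/\ell$, which is a $C^1$ path. Choose the neighborhood of starting points so that $\tau_0\le\tau_1/4$, $|Y''_{\tau_0}|\le\varrho/2$, and $X_{\tau_0}\in(\tau_1-\tau_0)^{1/p}\mathcal B$. For large $\eta$, the path $\xi$ then starts as Lemma C.2 requires. Until it leaves $\mathcal R$, we have $|X|<4\varrho$, and (10) keeps $|Y''|<\varrho$. So (8)–(10) remain valid until then.

In $\mathcal R$ we have $|\xi|\ge c_*$ and $\rho\le C\ell|\xi|$. By (8) and homogeneity,
$$\dot\xi-\Phi(r,\xi)=-\ell^kJ\nabla G_1(\xi)+O\big(\ell^{-1}|O'||\xi|^{n-1}+\ell^p|\xi|^{n+p}+\ell^{-n}|Y''|^2\big).$$
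By (10), the ratio of the error term to $\ell^k|\xi|^{n+k}$ is at most a constant times
$$\ell^{p/2-1-k}\log\beta\;+\;\varrho^{p-k}\;+\;\ell^{p-1-k}(\log\beta)^2\;+\;\frac{|Y''_{\tau_0}|^2e^{-2\beta(\tau-\tau_0)}}{\max\{\ell,s^{1/p}\}^{n+k}}.$$

We make each term small.

- The first and third terms tend to zero, because $k\le p/2-2$.
- The second is small by the choice of $\varrho$.
- For $s\le\tau_1/2$, the fourth tends to zero exponentially fast in $\beta$.
- For $s\ge\tau_1/2$, the fourth is small once we shrink the neighborhood of starting points.

Hence (7) holds for large $\eta$. By Lemma C.2, the coordinate $b$ reaches $\varrho/\ell$ at a time $\tau_\star$ with $\tau_1-\tau_\star\asymp\ell^{p+k}$. Therefore
$$\eta(\tau_1-\tau_\star)\asymp\ell^{-(n-1-k)}\asymp\eta^\theta. \tag{11}$$
At that time $Y''=o(1)$, $X=\ell\xi+o(1)$ and $G_0(0,\ell\xi)\le-c_2\varrho^{n+1}$. So, for $\varrho$ small enough, there is $c_3>0$ with
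$$F_\star(Y_{\tau_\star})\le1-\varepsilon c_2\varrho^{n+1}+C\varrho^{n+k+1}+o(1)\le1-2c_3.$$

**Step 4: the error after the escape.** Let $L=-\log F_\star$. At infinity, $\nabla L=y+O(1)$ and $L\sim|y|^2/2$. Together with Lemma C.3(3), this gives
$$|\nabla L|^2\asymp L\asymp1+|y|^2\qquad\text{on }\{F_\star\le1-c_3\}.$$

With probability tending to one, $W$ oscillates by at most $\ell$ on the deterministic window $[\tau_1-C\ell^{p+k},\tau_1]$, which contains $\tau_\star$. For $\tau\ge\tau_\star$, put $\tilde Y_\tau=Y_\tau-(W_\tau-W_{\tau_\star})$ and $L_\tau=L(\tilde Y_\tau)$.

Consider the times at which $F_\star(\tilde Y_\tau)\le1-c_3$ and $L_\tau\le\log\eta$. There $|\tilde Y_\tau|\le C\sqrt{\log\eta}$, while $|Y_\tau-\tilde Y_\tau|+s\le2\ell$. The first and second derivatives of $\log\bar F$ grow at most polynomially in $y$. Hence, uniformly over these times,
$$\bar F(s,Y_\tau)=(1+o(1))e^{-L_\tau},\qquad\nabla\log\bar F(s,Y_\tau)=-\nabla L(\tilde Y_\tau)+o(1).$$
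The velocity of $\tilde Y$ is $-\eta\frac{\bar F}{1+\bar F}\nabla\log\bar F$, evaluated at $(s,Y_\tau)$. It follows that
$$\frac{\mathrm dL_\tau}{\mathrm d\tau}\asymp\eta L_\tau e^{-L_\tau},\qquad\text{and so}\qquad\int_{L_{\tau_\star}}^{L_\tau}\frac{e^u}u\,\mathrm du\asymp\eta(\tau-\tau_\star).$$

In particular $L_\tau$ increases, which preserves the condition $F_\star(\tilde Y_\tau)\le1-c_3$. We also have $L_{\tau_\star}\asymp1$. By (11) and $\theta<1$, the value $L_\tau$ never reaches $\log\eta$. The estimates therefore hold up to $\tau_1$, where they give $e^{L_{\tau_1}}/L_{\tau_1}\asymp\eta^\theta$. Thus
$$\mathcal E_\eta\asymp e^{-L_{\tau_1}}\asymp\frac1{\eta^\theta\log\eta}.\qquad∎$$

## D Useful Lemmas

The following standard facts are used above.

**Lemma D.1** (Gradient inequality; Łojasiewicz, 1965). *If $V$ is real analytic near $y_0$, there are $c>0$ and $\vartheta\in(0,1)$ with $|\nabla V|\ge c|V-V(y_0)|^\vartheta$ near $y_0$. In particular, $|\nabla V|\ge c|V-V(y_0)|$ on a neighborhood of $y_0$.*

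**Lemma D.2** (Curve selection; Łojasiewicz, 1965). *Let $S\subset\mathbb R^m$ be defined by finitely many real analytic equations and inequalities, and let $x$ be in its closure. There is an arc $t\mapsto x(t)$, real analytic near $t=0$, with $x(0)=x$ and $x(t)\in S$ for small $t>0$.*

**Lemma D.3** (Gauss–Hermite quadrature, and zeros of exponential sums; for the latter see Pólya and Szegő, 1976, Part V).

1. *For each $N$, there is a symmetric probability measure $\sum_{i=1}^N\omega_i\delta_{t_i}$, with $N$ distinct atoms, whose moments up to order $2N-1$ agree with those of $\mathcal N(0,1)$.*
2. *If $t_1,\dots,t_N$ are distinct reals and $Q_1,\dots,Q_N$ are nonzero real polynomials, then $\sum_iQ_i(x)e^{t_ix}$ has at most $\sum_i(1+\deg Q_i)-1$ real zeros, counted with multiplicity.*

**Lemma D.4** (Maximum of an Ornstein–Uhlenbeck process). *Let $\mathrm dO=-O\,\mathrm dt+\mathrm dW$ with $O_0=0$. For fixed $c,C>0$, we have $\mathbb P(\sup_{t\le C\beta}|O_t|\le c\log\beta)\to1$ as $\beta\to\infty$.*

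The last statement follows from the Gaussian tail of the supremum on unit intervals and a union bound.
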